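# THE SMOOTHED COMPLEXITY OF AUGMENTED LAGRANGIAN SUBPROBLEMS WITH SEPARABLE COSTS AND SMOOTH NONCONVEX COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for nonconvex problems require a global minimizer of an augmented Lagrangian, up to a tolerance $r$. We estimate the cost of finding one when the function consists of $n$ arbitrary lower semicontinuous costs of one bounded variable each, a smooth coupling term, and an independent random linear perturbation. The costs are accessed through one-dimensional minimization oracles. The coupling may be nonconvex and may come from nonlinear constraints with values in a Hilbert space. The complexity is governed by a number $\tau$, the trace of a curvature bound for the coupling, measured against the size of the noise. For every fixed $\tau$, tolerance $r$ is reached with probability $1-p$ in time polynomial in $n$, $\log(1/r)$ and $1/p$. The degree in $n$ is $O(1+\tau)$, and a degree linear in $\tau$ is unavoidable. For convex coupling the cost is $e^{O(\tau)}$ times a polynomial of absolute degree, and this exponential dependence is optimal under randomized Gap-ETH. For a fixed number of equality constraints with random right-hand side, we obtain a dual algorithm of total cost polynomial in $n$ and $\log(1/\varepsilon)$, provided the quadratic augmented dual has a solution within prescribed bounds. In contrast, for augmenting functions that dominate the norm, a subproblem in two variables can require order $r^{-1/2}$ oracle calls.

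**Key words.** nonconvex optimization, nonsmooth optimization, augmented Lagrangian, inexact subproblems, global optimization, smoothed analysis.

**AMS subject classifications.** 90C26; 49M29; 90C60; 68Q25

## 1. Introduction

Augmented Lagrangians remove the duality gap of a nonconvex problem and leave a concave dual function. The difficulty of the problem then moves to the evaluation of this function, which is a global minimization. The modified subgradient algorithm of Gasimov [16] assumes that this subproblem is solved exactly. Burachik, Iusem and Melo [5] allow errors $r_k\to0$ and constraints with values in a Hilbert space. Under a condition on the errors, they obtain finite termination when a dual solution exists. Related convergence theories appear in [3, 6, 12]. These works do not bound the effort needed to reach the tolerance $r_k$. The subproblem is NP-hard even for a separable objective and one linear constraint, so some restriction is needed for such a bound.

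For separable objectives, relaxations of Shapley–Folkman type give efficient methods whose accuracy is limited by a duality gap [1, 10, 13]. The work closest to our setting is that of Bonnans, Liu, Oudjane, Pfeiffer and Wan [4]. It couples arbitrary agents through a smooth convex function on a Hilbert space and reaches the accuracy of a randomized relaxation. Exact solutions have been obtained in the framework of smoothed analysis [25] for discrete problems with pseudopolynomial algorithms [2, 24], and for quasi-concave objectives of low rank [18]. Random binary programs with few constraints are treated in [9]. These exact results rely on a finite set of candidate solutions.

We consider a sum of arbitrary one-dimensional costs, a smooth coupling term and a random linear term. The costs may be discontinuous and may have infinitely many local minimizers. The coupling need not be convex, weak, or of low rank. Its strength is measured by a weighted trace $\tau$ (Definition 2.1). For linear constraints and a quadratic augmenting function, $\tau$ is proportional to the penalty parameter. For a class of control problems it is bounded independently of the mesh.

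Our main result, Theorem 4.4, solves this subproblem to tolerance $r$, with probability $1-p$, in
$$e^{O((1+\tau)^{3/2})}\;n^{O(1+\tau)}\;(\mathcal L/p)^{O(\sqrt{1+\tau})}$$
operations, where $\mathcal L$ is logarithmic in $1/r$. For convex coupling the bound improves to $e^{O(1+\tau)}(n\mathcal L/p)^{O(1)}$. The linear growth in $\tau$ of the degree in $n$ is necessary in the first case. In the second case, the factor exponential in $\tau$ is necessary under a standard complexity hypothesis.

The multipliers generated by a dual method depend on the perturbation, so Theorem 4.4 cannot simply be applied at each iteration. Theorem 5.1 overcomes this for finitely many constraints with a random right-hand side. It is a counterpart of the finite termination theorem [5, Theorem 3.14] in which the work inside the subproblems is counted.

These results use a smooth augmenting function $\sigma$. The monotone dual ascent in [5] rests instead on the condition $\sigma(z)\ge\|z\|$, called $(A_0)$ there. We prove that, for the general costs considered here, $(A_0)$ rules out any bound polynomial in $\log(1/r)$.

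The main tool is an isolation inequality for arbitrary functions on a box (Theorem 3.1). It plays the role that the isolation lemmas of [21, 2] play in discrete problems. The quantity it estimates is modeled on the Wills functional [26], and its proof uses the area formula as in the Alexandrov–Bakelman–Pucci estimate [7]. We also borrow subdivision into boxes from [15], relaxation by product measures and Frank–Wolfe steps from [4], a grid on a leading eigenspace as in [19], and a Gaussian change of measure from [8].

Section 2 gives the setting and examples. Section 3 proves the isolation inequality. Section 4 states and analyzes the algorithm for the subproblem, and Section 5 uses it within a dual method. Section 6 contains the lower bounds, including the one for the sharp Lagrangian.

## 2. Preliminaries

Let $H$ be a Hilbert space and let $X=X_1\times\dots\times X_n$, where $X_i$ is a compact interval of length $D_i>0$. We study the subproblem
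$$\min\ F(x):=\sum_{i=1}^n\psi_i(x_i)+\langle\xi,x\rangle+G(x)\quad\text{s.t. } x\in X,\tag{2.1}$$
under the following assumptions.

**(H₁):** Each $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc), and $\operatorname{dom}\psi_i\subset X_i$.

**(H₂):** $G$ is continuously differentiable around $X$, and there is a linear map $B:\mathbb R^n\to H$ with nonzero columns $B_i$ such that
$$|G(x')-G(x)-\langle\nabla G(x),x'-x\rangle|\le\tfrac12\|B(x'-x)\|^2\qquad\text{for all }x,x'\in X.$$

**(H₃):** The $\xi_i$ are independent random variables with densities bounded by $\phi_i$. The other data do not depend on $\xi$.

We write $K:=\prod_i\operatorname{dom}\psi_i$, $F_*:=\min F$ and $\Delta:=F-F_*$. A point $x$ is *$r$-optimal* if $\Delta(x)\le r$. The letter $C$ denotes absolute constants, which may change from line to line.

**DEFINITION 2.1.** *The* coupling number *and the* width *of* (2.1) *are*
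$$\tau:=\sum_{i=1}^n\phi_iD_i\|B_i\|^2,\qquad D:=\max_iD_i\|B_i\|.$$

**EXAMPLE 2.1.** Consider the problem
$$\min\ f(x):=\psi_0(x)+\sum_{i=1}^n\psi_i(x_i)+\langle\xi,x\rangle\quad\text{s.t. } h(x)=b,\tag{2.2}$$
where $h$ takes values in a Hilbert space, and denote its optimal value by $M_P$. The augmenting function $\sigma=\|\cdot\|^2$ gives the dual function
$$q(y,c):=\min_{x\in X}\{f(x)-\langle y,h(x)-b\rangle+c\|h(x)-b\|^2\}\le M_P .$$
Evaluating $q(y,c)$ is a problem of the form (2.1).

If $\psi_0=0$ and $h=A$ is linear with nonzero columns $A_i$, then $G$ is convex and we may take $B=\sqrt{2c}\,A$. Thus $\tau=2c\sum_i\phi_iD_i\|A_i\|^2$.

More generally, let $\psi_0$ and $h$ be functions of $Ax$ with Lipschitz derivatives. Then (H₂) holds with $B=\sqrt L\,A$, where $L=L_0(1+\|y\|+c)$ and $L_0$ does not depend on $(y,c)$. In this case $G$ is usually nonconvex.

**EXAMPLE 2.2.** Partition a bounded domain $\Omega$ into cells $\Omega_i$, and consider controls $u=\sum_ix_i1_{\Omega_i}$ with $x_i\in[0,1]$. The costs $\psi_i$ may impose, for instance, $x_i\in\{0,1\}$. Let $S:L^2(\Omega)\to H$ be an injective Hilbert–Schmidt operator, such as the inverse Dirichlet Laplacian in dimension at most three. Let $G$ be a function of $Su$ with $L$-Lipschitz gradient.

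Perturb the price of the control independently on each cell, with densities bounded by $\phi$. Then $\phi_i=\phi/|\Omega_i|$ and $B_i=\sqrt L\,S1_{\Omega_i}$. The normalized indicators of the cells are orthonormal, so
$$\tau\le L\phi\|S\|_{HS}^2\qquad\text{for every mesh.}$$

The data are accessed through two deterministic, measurable oracles.

- Given $i$, a slope $\zeta$ and a closed interval $J$, the first returns a minimizer of $\psi_i(t)+\zeta t$ on $J$ and its value, or reports that $J\cap\operatorname{dom}\psi_i=\emptyset$.
- Given $x\in X$, the second returns $G(x)$ and $\nabla G(x)$.

An *operation* is an oracle call or an elementary operation on real numbers, including $\exp$ and $\log$. The box $X$, the vector $\xi$, the bounds $\phi_i$ and the Gram matrix of $B$ are known. For nonconvex $G$ we also use one diagonalization of a symmetric matrix of order at most $n$.

**REMARK 2.1.** Our results concern the perturbed function $F$. For $\xi=0$, minimizing $c(\sum_ia_ix_i-b)^2$ on $\{0,1\}^n$ to tolerance $c/2$ decides subset sum, however small $c>0$ is. Our constants are large, and we make no claim of practical efficiency.

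The substitution $x_i\mapsto\|B_i\|x_i$ preserves $\tau$ and $D$. In Sections 3 and 4 we therefore assume
$$\|B_i\|=1,\qquad w_i:=\phi_iD_i,\qquad \tau=\sum_iw_i,$$
and we replace $H$ by the span of the $B_i$.

We recall two standard facts. The *area formula* [14] states that if $\Upsilon:U\to\mathbb R^k$ is locally Lipschitz on an open set $U\subset\mathbb R^k$ and $f\ge0$ is measurable, then
$$\int_Uf\,|\det D\Upsilon|=\int_{\mathbb R^k}\sum_{e\in\Upsilon^{-1}(v)}f(e)\,dv .$$
The *Gibbs inequality* states that $\mathbb E_{\mathsf Q}f\le \mathrm{KL}(\mathsf Q\,|\,\mathsf P)+\log\mathbb E_{\mathsf P}e^{f}$ for probability measures $\mathsf P,\mathsf Q$ and $f$ bounded below. In particular, a law on a finite set $\mathcal S$ has entropy at most $\mathbb Ef+\log\sum_{x\in\mathcal S}e^{-f(x)}$.

## 3. An isolation inequality

For $\ell>0$ let $\kappa_\ell$ be the probability density equal to $\frac2\ell\cos^2(\pi e/\ell)$ for $|e|<\ell/2$, and to $0$ elsewhere. For $T>0$ and a vector $\ell$ of positive widths, define the random variable
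$$W(T,\ell):=\int_{\mathbb R^n}\ \sup_{x\in X}\Big\{e^{-\Delta(x)/T}\prod_{i=1}^n\kappa_{\ell_i}(v_i-x_i)\Big\}\,dv .$$
Taking a minimizer for $x$ shows that $W\ge1$. Other nearly optimal points increase $W$. The next theorem limits this increase, and it uses neither separability nor smoothness.

**THEOREM 3.1.** *Let $F=F_0+\langle\xi,\cdot\rangle$, where $F_0$ is any proper lsc function with domain in $X$, and assume* (H₃). *Then*
$$\mathbb E\,W(T,\ell)\le\prod_{i=1}^n\Big(1+\frac{4\pi^2T\phi_iD_i}{\ell_i^2}\Big)\le\exp\Big(40T\sum_i\frac{w_i}{\ell_i^2}\Big).$$

*Proof.* Replacing $F_0$ by its closed convex hull preserves $F_*$ and does not decrease $W$. Adding $\epsilon\|x\|^2$ changes $\Delta$ by $O(\epsilon)$, uniformly in $x$ and $\xi$. Letting $\epsilon\to0$ at the end, we may assume that $F_0$ is strongly convex.

The map $\bar x(s):=\operatorname{argmin}\{F_0+\langle s,\cdot\rangle\}$ is then Lipschitz, takes values in $X$, and is the gradient of a concave function. Hence $M(s):=-D\bar x(s)$ exists almost everywhere and is symmetric positive semidefinite.

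Let $U:=\prod_i(-\ell_i/2,\ell_i/2)$, $\chi_i:=-\log\kappa_{\ell_i}$ and $\chi(e):=\sum_i\chi_i(e_i)$. The function $\chi$ is convex, and $\nabla\chi$ is a diffeomorphism from $U$ onto $\mathbb R^n$.

Fix $\xi$ and a point $v$ where the integrand of $W$ is positive. The supremum is attained at a minimizer $x$ of $\Delta(x)+T\chi(v-x)$. Put $e:=v-x\in U$. The optimality condition reads $x=\bar x(\xi-T\nabla\chi(e))$. Thus
$$v=\Upsilon(e):=e+\bar x(\xi-T\nabla\chi(e)),$$
and the integrand at $v$ is at most $e^{-\chi(e)}$, because $\Delta\ge0$.

Almost everywhere, $D\Upsilon=\mathrm{Id}+TM\nabla^2\chi$. We apply the area formula and expand this determinant in the principal minors $\det M_I\ge0$, $I\subset\{1,\dots,n\}$:
$$W\le\sum_I\int_Ue^{-\chi(e)}\,\det M_I\big(\xi-T\nabla\chi(e)\big)\prod_{i\in I}T\chi_i''(e_i)\,de.\tag{3.1}$$

Fix the coordinates of $s$ outside $I$. The map $s_I\mapsto\bar x_I(s)$ is the gradient of a concave function, so its fibers are convex. It is therefore injective on the set where its derivative exists and is nonsingular. Its range lies in $\prod_{i\in I}X_i$, so the area formula gives
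$$\int\det M_I\,ds_I\le\prod_{i\in I}D_i.$$
By (H₃), for each $e$ the determinant in (3.1) has expectation at most $\prod_{i\in I}\phi_iD_i$.

Finally, $\chi_i''(e)=2\pi^2\ell_i^{-2}\cos^{-2}(\pi e/\ell_i)$, so $\int\kappa_{\ell_i}\chi_i''=4\pi^2/\ell_i^2$. Taking expectations in (3.1) and summing over $I$ proves the theorem. □

We return to (2.1). A set is *$\delta$-separated* if its points are at pairwise $\ell_\infty$-distance at least $\delta$. For fixed $\xi$, a random vector $Z$ is *$\delta$-admissible* if it takes finitely many values, all in $K$, and its coordinates are independent, each ranging in an interval of length $16\delta$. With $Z'$ an independent copy of $Z$, put
$$\bar\Delta(Z):=\mathbb E\,\Delta(Z),\qquad d_i(Z):=\mathbb E|Z_i-Z_i'|.$$
These expectations are taken with $\xi$ fixed. We write $W(T,\delta)$ when all the widths equal $\delta$.

**LEMMA 3.2.** *The following hold for every $\xi$ and all $T,\delta>0$.*

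*a) If $\mathcal S\subset K$ is $\delta$-separated, then $\sum_{x\in\mathcal S}e^{-\Delta(x)/T}\le W(T,\delta)$.*

*b) If $Z$ is $\delta$-admissible, $a\in(0,1]^n$ and $\ell_i=\delta/a_i$, then*
$$\sum_ia_id_i(Z)\le32\,\delta\,\big(\bar\Delta(Z)/T+\log W(T,\ell)\big).$$

*Proof.* For (a), the product kernels centered at the points of $\mathcal S$ are positive on disjoint sets, and each has integral one.

For (b), fix two values $x,x'$ of $Z$. For each $i$, cut the line at $(x_i+x_i')/2$ and assign to the two half-lines the points $x_i$ and $x_i'$ which they contain. This divides $\mathbb R^n$ into $2^n$ orthants. Each orthant is assigned a point $x^\iota\in K$, obtained by mixing the coordinates of $x$ and $x'$.

The kernel centered at an assigned coordinate has mass $N_i/2$ on its half-line, where
$$N_i:=1+\int_{|e|\le|x_i-x_i'|/2}\kappa_{\ell_i}(e)\,de\ \ge\ 1+\min\{1,|x_i-x_i'|/\ell_i\}.$$
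Since $a_i|x_i-x_i'|\le16\delta$, we have $\log N_i\ge a_i|x_i-x_i'|/(32\delta)$. Integration over the orthants gives
$$W\ge\Big(\prod_iN_i\Big)\,2^{-n}\sum_\iota e^{-\Delta(x^\iota)/T}.$$
By Jensen's inequality,
$$\frac1{32\delta}\sum_ia_i|x_i-x_i'|\le\log W+\frac{2^{-n}}T\sum_\iota\Delta(x^\iota).$$
Now take $(x,x')=(Z,Z')$ and average. By independence of the coordinates, each mixture of $Z$ and $Z'$ has the law of $Z$. This proves (b). □

The next lemma handles nonconvex coupling. Put $\lambda:=10^{-8}$. The operator
$$\Gamma u:=\sum_iw_i\langle u,B_i\rangle B_i$$
on $H$ has trace $\tau$. Let $P$ be its spectral projection for the eigenvalues larger than $\lambda$. Its rank $m$ is at most $\min\{n,\tau/\lambda\}$.

**LEMMA 3.3.** *Fix $\delta,t>0$. With probability at least $1-e^{-t}$, every $\delta$-admissible $Z$ and every unit vector $u_0$ with $Pu_0=0$ satisfy*
$$\sum_i|\langle u_0,B_i\rangle|\,d_i(Z)\le\tfrac14\sqrt{\bar\Delta(Z)}+C\delta(1+\tau+t).\tag{3.2}$$

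*Proof.* Let $\nu:=(1+\tau)/\lambda$. For $u\in H$ and integers $j\ge0$, put
$$a_i(u):=\min\big\{1,\max\{|\langle u,B_i\rangle|,\nu^{-1/2}\}\big\},\qquad W_j(u):=W\big(2^j\delta^2,(\delta/a_i(u))_i\big).$$
Let $\mathsf P$ be the Gaussian law $N(0,\nu^{-1}\mathrm{Id})$ on $H$. By Theorem 3.1 and Tonelli's theorem,
$$\Theta:=\sum_{j\ge0}2^{-j-1}\,\mathbb E_{u\sim\mathsf P}\Big[W_j(u)\exp\Big(-40\cdot2^j\sum_iw_ia_i(u)^2\Big)\Big]$$
has expectation at most $1$. So $\Theta\le e^t$ with probability at least $1-e^{-t}$. We assume this from now on.

Let $\mathsf Q:=N(u_0,\nu^{-1}\mathrm{Id})$, so that $\mathrm{KL}(\mathsf Q\,|\,\mathsf P)=\nu/2$. Under $\mathsf Q$, the inequality $|\langle u,B_i\rangle|\ge|\langle u_0,B_i\rangle|$ has probability at least $1/2$. Since $\|B_i\|=1$, we obtain
$$\mathbb E_{\mathsf Q}\,a_i\ge\tfrac12|\langle u_0,B_i\rangle|,\qquad \mathbb E_{\mathsf Q}\sum_iw_ia_i^2\le\langle\Gamma u_0,u_0\rangle+\frac{2\tau}\nu\le3\lambda .$$
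The Gibbs inequality and the bound $\log 2^{j+1}\le\lambda2^{j+1}+\log(1/\lambda)$ give
$$\mathbb E_{\mathsf Q}\log W_j\le120\lambda2^j+\nu/2+t+\log2^{j+1}\le122\lambda2^j+C(1+\tau+t).$$
Averaging Lemma 3.2(b) over $\mathsf Q$, we see that the left side of (3.2) is at most
$$64\delta\Big(\frac{\bar\Delta(Z)}{2^j\delta^2}+122\lambda2^j+C(1+\tau+t)\Big).$$
Take the least $j\ge0$ with $2^j\ge\sqrt{\bar\Delta(Z)/\lambda}\,/(16\delta)$. The first two terms in parentheses then sum to at most $32\sqrt{\lambda\bar\Delta(Z)}/\delta+122\lambda$. Since $2048\sqrt\lambda<1/4$, (3.2) follows. □

## 4. The Localized Lagrangian Algorithm (LLag)

The algorithm maintains a list of cubes, one of which contains a minimizer, and halves their side at each stage. We treat two cases together. In the *convex case*, $G$ is convex and we redefine $P:=0$ and $m:=0$. In the *general case*, $P$ and $m$ are as in Section 3.

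A stage has a scale $\delta>0$ and a confidence parameter $t>0$. Put
$$R:=1+\tau+t,\qquad s:=\begin{cases}1&\text{in the convex case,}\\ R/\sqrt{1+\tau}&\text{in the general case,}\end{cases}$$
$$\theta:=s\delta^2,\qquad\omega:=s(1+\tau)+t,\qquad T:=258\,\theta.\tag{4.1}$$
Note that $\theta\ge\delta^2$ and $\theta\omega\le2R^2\delta^2$. In the general case we also have $\theta\omega\ge R^2\delta^2$.

Call the stage *good* if
$$\log W(T,\delta)\le40\cdot258\,s\tau+t$$
and, in the general case, the conclusion of Lemma 3.3 holds. By Theorem 3.1 and Markov's inequality, a stage is good with probability at least $1-2e^{-t}$. In a good stage, $\log W(T,\delta)\le C\omega$. This event refers to no particular box, so the estimates below apply to boxes that depend on $\xi$.

### 4.1. Relaxation on a box

A *box* is a product $Q=\prod_iJ_i$, where each $J_i$ is a union of at most $16$ consecutive closed *cells* of length $\delta$. We relax only boxes that meet $K$.

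An *atom* for coordinate $i$ is a probability law on $J_i\cap\operatorname{dom}\psi_i$, carried either by one point or by two points lying in distinct nonadjacent cells. A *state* $\mu$ specifies a finite formal mixture of atoms for each $i$. To a state we attach:

- the $\delta$-admissible vector $Z^\mu$ whose coordinates have these mixtures as laws;
- its mean $v$ and its total variance $V:=\sum_i\operatorname{Var}Z_i^\mu$;
- the sum $\eta$, over $i$, of the average entropy of the atoms for coordinate $i$.

Define
$$\mathcal E(\mu):=\sum_i\mathbb E\big[\psi_i(Z_i^\mu)+\xi_iZ_i^\mu\big]-\theta\eta,\qquad \mathcal J(\mu):=\mathcal E(\mu)+G(v)-F_* .$$
Both $\mathcal E$ and $v$ are affine under mixing of states.

To *round* a state, start at $v$. For $i=1,\dots,n$, replace the $i$th coordinate by a value of $Z_i^\mu$ that minimizes $\psi_i(x_i)+\xi_ix_i+G(x)$, with the other coordinates held fixed. This produces a point $x^\mu\in Q\cap K$.

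**LEMMA 4.1.** *In a good stage, every state on every box satisfies*
$$0\le\max\{\bar\Delta(Z^\mu),\Delta(x^\mu)\}\le2\mathcal J(\mu)+C\theta\omega .$$

*Proof.* Put $E:=\mathcal J(\mu)+\theta\eta+V/2$. Independence and $\|B_i\|=1$ give $\mathbb E\|B(Z^\mu-v)\|^2=V$. Hence $\bar\Delta(Z^\mu)\le E$ by (H₂). The same estimate applied to one coordinate at a time, with each minimum bounded by the average, gives $\Delta(x^\mu)\le E$.

Generate $Z^\mu$ by first drawing one atom for each coordinate, independently. Given the atoms, $Z^\mu$ is carried by a $\delta$-separated set, and its entropy is the sum of their entropies. The Gibbs inequality and Lemma 3.2(a), averaged over the atoms, yield
$$\eta\le E/T+\log W(T,\delta).$$
Lemma 3.2(b) with $a_i=1$ gives
$$V\le8\delta\sum_id_i(Z^\mu)\le256\,\delta^2\big(E/T+\log W(T,\delta)\big).$$
Therefore
$$\theta\eta+V/2\le129\,\theta\big(E/T+\log W(T,\delta)\big)\le E/2+C\theta\omega.$$
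It follows that $E\le2\mathcal J(\mu)+C\theta\omega$. □

For $z$ in the range of $P$, let
$$G_z(x):=G(x)+\|PBx-z\|^2.$$
The vector $z$ serves as a guess for the value of $PBx$ at a minimizer. Given $v\in Q\cap X$, put $\zeta:=\nabla G_z(v)$ and form the separable Lagrangian
$$\Lambda(x):=\sum_i\big(\psi_i(x_i)+\xi_ix_i\big)+G_z(v)+\langle\zeta,x-v\rangle .$$
Let $f_i(j)\in\mathbb R\cup\{+\infty\}$ be the minimum of $\psi_i(x_i)+(\xi_i+\zeta_i)x_i$ on the $j$th cell of $J_i$. Define
$$\tilde f_i:=\min\Big\{\min_jf_i(j),\ \min_{|j-j'|\ge2}-\theta\log\big(e^{-f_i(j)/\theta}+e^{-f_i(j')/\theta}\big)\Big\},$$
$$L:=G_z(v)-\langle\zeta,v\rangle+\sum_i\tilde f_i .$$
Then $L\le\Lambda$ on $Q$. Moreover, $L$ is the minimum over all states $\hat\mu$, with mean $\hat v$, of
$$\mathcal E(\hat\mu)+G_z(v)+\langle\zeta,\hat v-v\rangle.$$
A minimizing state uses the minimizers on the selected cells, with weights proportional to $e^{-f_i(j)/\theta}$. We call it the *response* to $v$.

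**Procedure Relax$(Q,z)$.** Start with the response $\mu$ to any point of $Q\cap K$. At each iteration, compute $\Lambda$, $L$ and the response $\hat\mu$ at the mean $v$ of $\mu$. If
$$\mathcal E(\mu)+G_z(v)\le L+\delta^2,\tag{4.2}$$
return $\mu$, $x^\mu$, $\Lambda$ and $L$. Otherwise mix $\hat\mu$ into $\mu$ with weight $1/(768n^2)$ and repeat.

On $Q\cap X$, the linearization error of $G_z$ is at most $\frac32(16n\delta)^2=384n^2\delta^2$ in absolute value. So the initial value of $\mathcal E+G_z$ exceeds its infimum by at most $768n^2\delta^2$. A step of weight $\alpha=1/(768n^2)$ decreases this value by at least
$$\alpha\delta^2-384n^2\delta^2\alpha^2=\alpha\delta^2/2.$$
Hence Relax ends after $O(n^4)$ iterations and uses at most $Cn^C$ operations.

For nonconvex $G$, (4.2) is only an approximate stationarity condition. The next proposition shows that, for the right guess $z$, it implies approximate global optimality.

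**PROPOSITION 4.2.** *There is an absolute constant $C_0$ with the following property. Suppose that the stage is good, that $Q$ contains a minimizer $x_*$ of $F$, and that $\|PBx_*-z\|\le\delta$. Then the output of* Relax$(Q,z)$ *satisfies*
$$\Delta(x^\mu)\le g\quad\text{and}\quad\Lambda(x_*)-L\le g,\qquad\text{where } g:=C_0\theta\omega .$$

*Proof.* From (4.2) and $G\le G_z$ we have
$$\mathcal J(\mu)\le L-F_*+\delta^2\le\Lambda(x_*)-F_*+\delta^2.\tag{4.3}$$
It suffices to prove
$$\Lambda(x_*)\le F_*+C\theta\omega.\tag{4.4}$$
Indeed, (4.3), (4.4) and Lemma 4.1 then bound $\Delta(x^\mu)$. Lemma 4.1 also gives $\mathcal J(\mu)\ge-C\theta\omega$. So $L\ge F_*-C\theta\omega$ by (4.3), and this bounds $\Lambda(x_*)-L$.

In the convex case $\Lambda\le F$, and (4.4) is immediate. In the general case, put
$$\alpha:=\|PB(x_*-v)\|,\qquad\beta:=\|(\mathrm{Id}-P)B(x_*-v)\|.$$
The linearization at $v$ of $\|PBx-z\|^2$, evaluated at $x_*$, equals $\|PBx_*-z\|^2-\alpha^2$. Together with (H₂), this gives
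$$\Lambda(x_*)-F_*\le\delta^2+\tfrac12(\beta^2-\alpha^2).\tag{4.5}$$

It remains to bound $\beta$. Let $\mu'$ be the state that mixes, in each coordinate and with equal weights, $\mu$ and the point mass at $x_{*i}$. Its mean is $v'=(v+x_*)/2$. Applying (H₂) at $v'$ to both $v$ and $x_*$, we get
$$G(v')\le\tfrac12\big(G(v)+G(x_*)\big)+\tfrac18(\alpha^2+\beta^2).$$
By (4.3) and (4.5),
$$\mathcal J(\mu')\le\tfrac12\mathcal J(\mu)+\tfrac18(\alpha^2+\beta^2)\le\delta^2+\tfrac38\beta^2 .$$
Lemma 4.1 now gives $\bar\Delta(Z^{\mu'})\le\beta^2+C\theta\omega$.

Consider two independent draws of coordinate $i$ from $\mu'$. With probability $1/2$, one comes from $\mu$ and the other from the point mass. Hence $d_i(Z^{\mu'})\ge|x_{*i}-v_i|/2$.

If $\beta>0$, apply (3.2) with $u_0:=\beta^{-1}(\mathrm{Id}-P)B(x_*-v)$:
$$\beta=\sum_i\langle u_0,B_i\rangle(x_{*i}-v_i)\le2\sum_i|\langle u_0,B_i\rangle|\,d_i(Z^{\mu'})\le\tfrac12\beta+C\sqrt{\theta\omega}+C\delta R .$$
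Since $\delta^2R^2\le\theta\omega$, we conclude that $\beta^2\le C\theta\omega$. Now (4.5) gives (4.4). □

We use the output of Relax to subdivide $Q$. Let $j_i$ minimize $f_i$. The *window* of coordinate $i$ is the union of cell $j_i$ and its neighbors in $J_i$. Put
$$\gamma_i:=\min_{|j-j_i|\ge2}f_i(j)-f_i(j_i)\in[0,+\infty],$$
and, for $I\subset\{1,\dots,n\}$,
$$\operatorname{cost}(I):=\sum_{i\in I}\gamma_i+\theta\sum_{i=1}^n\log\big(1+e^{-\gamma_i/\theta}\big).$$
A *child* of $(Q,z)$ is specified by a set $I$ with $\operatorname{cost}(I)\le g$ and a choice of one cell of $J_i$ for each $i\in I$. Its $i$th side is that cell if $i\in I$, and the window otherwise. Thus children are boxes with sides of length at most $3\delta$.

**LEMMA 4.3.** *There are at most $e^{17C_0\omega}$ children. Under the assumptions of Proposition* 4.2, *one of them contains $x_*$.*

*Proof.* If there is a child, then $\sum_i\log(1+e^{-\gamma_i/\theta})\le g/\theta$. Since $1+16a\le(1+a)^{16}$ for $a\ge0$, the number of children is at most
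$$\sum_I16^{|I|}\exp\Big(\frac{g-\sum_{i\in I}\gamma_i}\theta\Big)=e^{g/\theta}\prod_i\big(1+16e^{-\gamma_i/\theta}\big)\le e^{17g/\theta}.$$

Let $I$ be the set of coordinates of $x_*$ that lie outside their windows. By the definition of $\tilde f_i$,
$$\tilde f_i\le f_i(j_i)-\theta\log(1+e^{-\gamma_i/\theta}).$$
Consequently
$$\operatorname{cost}(I)\le\sum_i\big(\psi_i(x_{*i})+(\xi_i+\zeta_i)x_{*i}-\tilde f_i\big)=\Lambda(x_*)-L\le g .$$
So $x_*$ belongs to a child. □

The family of sets $I$ with $\operatorname{cost}(I)\le g$ is closed under taking subsets. A depth-first search therefore lists the children with polynomial work per child.

### 4.2. The algorithm and its complexity

For a box $Q$, the set $PB(Q)$ lies in an $m$-dimensional ball of radius $8n\delta$. A cubic grid of mesh $\delta/\sqrt m$ provides a $\delta$-net $\mathcal N(Q)$ of this set with at most $(18n^2)^m$ points. If $m=0$, take $\mathcal N(Q)=\{0\}$. We can now state LLag.

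**Step 0.** Choose $r>0$ and $p\in(0,1)$. Set $k:=0$ and $\delta:=D/16$. Let $\mathcal Q$ consist of one cube of side $D$ containing $X$.

**Step 1.** (Relaxation and subdivision)

a) Set $t:=\log(4(k+1)^2/p)$, define the parameters (4.1), and set $g:=C_0\theta\omega$.

b) For each $Q\in\mathcal Q$ and $z\in\mathcal N(Q)$, run Relax$(Q,z)$.

c) For each child $Q'$ of $(Q,z)$ that meets $K$, run Relax$(Q',z)$ and collect the rounded point.

**Step 2.** (Stopping criterion) Let $\hat x$ be a collected point with the least value of $F$. If $g\le r$, return $\hat x$.

**Step 3.** (Merging) Among the collected points with $F\le F(\hat x)+g$, choose a maximal $\delta$-separated subset. Let $\mathcal Q$ consist of the cubes of side $8\delta$ centered at its points. Set $\delta:=\delta/2$, $k:=k+1$, and go to Step 1.

If no point is collected, or if the work would exceed the bound in the next theorem, LLag stops and returns a fixed point of $K$.

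**THEOREM 4.4.** *Assume* (H₁)–(H₃) *and put $\mathcal L:=\log(e+D^2/r)$. With probability at least $1-p$,* LLag *returns an $r$-optimal solution of* (2.1). *It makes at most $N_{\rm rel}$ calls to* Relax *and performs at most $Cn^CN_{\rm rel}$ operations, where:*

*a) in the general case, with $m\le C\tau$ as in Section* 3,
$$N_{\rm rel}=e^{C(1+\tau)^{3/2}}\;n^{2m}\;(\mathcal L/p)^{C\sqrt{1+\tau}};$$

*b) in the convex case,*
$$N_{\rm rel}=e^{C(1+\tau)}(\mathcal L/p)^{C}.$$

*Proof.* The parameters of stage $k$ do not depend on $\xi$. The probability that some stage is not good is at most $\sum_{k\ge0}p/(2(k+1)^2)<p$. Assume that all stages are good, and fix a minimizer $x_*$.

We show by induction that $x_*$ lies in a cube $Q\in\mathcal Q$ at every stage. This holds initially. If it holds at the current stage, choose $z\in\mathcal N(Q)$ within distance $\delta$ of $PBx_*$. By Lemma 4.3, a child $Q'$ of $(Q,z)$ contains $x_*$. By Proposition 4.2, the point $x'$ collected from $(Q',z)$ satisfies $\Delta(x')\le g$. Also $\|x'-x_*\|_\infty\le3\delta$.

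It follows that $\Delta(\hat x)\le g$, so the stopping criterion is correct. Moreover $F(x')\le F(\hat x)+g$, so $x'$ is within $\ell_\infty$-distance $\delta$ of a center chosen in Step 3. Hence $x_*$ is within distance $4\delta$ of that center, which completes the induction.

All the centers satisfy $\Delta\le2g$. By Lemma 3.2(a), their number is at most
$$e^{2g/T}\,W(T,\delta)\le e^{C\omega}.$$
Since $\omega$ increases with $k$, Lemma 4.3 shows that a stage makes at most $e^{C\omega}(18n^2)^m$ calls to Relax. In Step 3, each collected point is compared with at most $e^{C\omega}$ centers.

It remains to bound the number of stages. At stage $k$ we have $R\le C(1+\tau)(k+1)/p$, and so
$$g\le2C_0R^2\delta^2\le C(1+\tau)^2p^{-2}D^2\,2^{-k}.$$
The last stage therefore satisfies $k+1\le C(1+\tau)\mathcal L/p$. Thus, throughout the run,
$$R\le C(1+\tau)+3\log(\mathcal L/p).$$
Finally, $\omega=R$ in the convex case and $\omega\le2\sqrt{1+\tau}\,R$ in the general case. Together with $18^m\le e^{C\tau}$, this gives both bounds. □

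**REMARK 4.1.** Neither bound involves the dimension of $H$ or any modulus of continuity of the $\psi_i$. In Example 2.2, the degree of the polynomial is bounded independently of the mesh. If the coupling in that example is convex, so is the number of relaxations.

## 5. A dual algorithm for the constrained problem

We now consider (2.2) with $h:X\to\mathbb R^d$, and we assume that $h$ can be evaluated. Fix $c>0$ and $Y>0$, and let $\mathcal U:=[-2Y,2Y)^d$. Besides (H₁) and (H₃), we assume the following.

**(H₄):** The functions $G_u:=\psi_0-\langle u,h\rangle+c\|h\|^2$, for $u\in\mathcal U$, satisfy (H₂) with a common map $B$. The vector $b$ is independent of $\xi$ and has a density bounded by $\phi_0^d$.

Let $F_u$ be the function (2.1) with coupling $G_u$. Up to an additive constant, $F_u$ is the augmented Lagrangian at $(u-2cb,c)$. The function $F_u$ does not involve $b$.

Let $\mathcal D$ be the event that (2.2) is feasible and that
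$$q(y_*,c/2)=M_P\quad\text{for some } y_*\text{ with }\|y_*\|+2c\|b\|\le Y .$$
This is dual attainment with prescribed bounds. It means that the optimal value, as a function of the right-hand side, has a suitable quadratic minorant which is exact at $b$; see [23].

For $k\ge0$, partition $\mathcal U$ into $2^{kd}$ equal half-open cubes, and let $[u]_k$ be the center of the cube containing $u$. Then
$$\|u-[u]_k\|\le\rho_k:=2\sqrt d\,Y2^{-k}.$$
Given $\varepsilon>0$ and $p\in(0,1)$, let $N$ be the least integer with $\rho_N\le\min\{Y,c\varepsilon/4\}$, and put
$$\Xi:=\max\{1,80\phi_0Y/c\},\qquad p_0:=\frac p{(N+1)\,\Xi^d}.$$

We use central cuts of the ellipsoid method. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$ [17]. For $d=1$ this is bisection.

**Step 0.** Start with the ball of radius $\rho_0$ centered at the origin.

**Step 1.** Let $u$ be the center of the current ellipsoid. If $u\notin\mathcal U$, cut along a coordinate with $|u_j|\ge2Y$, keeping the side containing the origin, and repeat Step 1. Otherwise set $k:=0$.

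**Step 2.** (Subproblem and stopping criterion)

a) Apply LLag to $F_{[u]_k}$ with tolerance $r_k:=\rho_k^2/c$ and parameter $p_0$. Let $x$ be its output and $z:=h(x)-b$.

b) If $\|z\|\ge4\rho_k/c$, cut with the half-space $\{u':\langle u'-u,z\rangle\le0\}$ and go to Step 1.

c) Otherwise, return $x$ if $k=N$. If $k<N$, set $k:=k+1$ and go to (a).

The algorithm gives up if the number of cuts exceeds $2d(d+1)(N+1)$. Tightening the tolerance when the residual is small follows the idea of Step 1(c) and Remark 3.1 in [5]. Here it also limits the set of subproblems that the method can reach.

**THEOREM 5.1.** *Assume* (H₁), (H₃) *and* (H₄). *The algorithm makes at most $Cd^2(N+1)^2$ calls to* LLag. *Outside an event of probability at most $p$, whenever $\mathcal D$ occurs it returns $x\in K$ with*
$$\|h(x)-b\|\le\varepsilon,\qquad f(x)\le M_P+3\sqrt d\,Y\varepsilon+c\varepsilon^2 .$$

*Proof.* The bound on the number of calls follows from the limit on the number of cuts.

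To each dyadic cube of level $k\le N$, attach the output of LLag for its center, with tolerance $r_k$ and parameter $p_0$. This output depends only on $\xi$. Call the cube *faulty* if the output is not $r_k$-optimal. By Theorem 4.4, this has probability at most $p_0$.

Call the cube *reachable* if $k=0$, or if the point $x$ attached to its parent satisfies $\|h(x)-b\|<8\rho_k/c$. The algorithm uses only reachable cubes. The unit ball of $\mathbb R^d$ has volume at most $(5/\sqrt d)^d$. So, conditionally on $\xi$, a cube of level $k\ge1$ is reachable with probability at most
$$\Big(\frac{40\phi_0\rho_k}{c\sqrt d}\Big)^d\le\Xi^d\,2^{-kd}.$$
There are $2^{kd}$ cubes of level $k$. Hence some cube is both reachable and faulty with probability at most $(N+1)\Xi^dp_0=p$.

Suppose that no such cube exists and that $\mathcal D$ occurs. Put $u_*:=y_*+2cb$, so that $\|u_*\|\le Y$. In Step 2, let $y:=[u]_k-2cb$. Weak duality and the definition of $y_*$ give
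$$f(x)-\langle y,z\rangle+c\|z\|^2\le M_P+r_k\le f(x)-\langle y_*,z\rangle+\tfrac c2\|z\|^2+r_k.\tag{5.1}$$
Therefore, if $\|z\|\ge4\rho_k/c$,
$$\langle u-u_*,z\rangle\ge\tfrac c2\|z\|^2-\frac{\rho_k^2}c-\rho_k\|z\|\ge\tfrac34\rho_k\|z\| .$$
So the cuts of Step 2 preserve the ball of radius $\rho_N/2$ around $u_*$. This ball lies in the interior of $\mathcal U$, so the cuts of Step 1 preserve it too. Comparing volumes, the number of cuts is at most
$$2d(d+1)\log(2\rho_0/\rho_N)\le2d(d+1)(N+1).$$

The algorithm thus returns a point, and $\|z\|<4\rho_N/c\le\varepsilon$. The estimate for $f(x)$ follows from the first inequality in (5.1), because $\|y\|\le3\sqrt d\,Y$ and $r_N\le c\varepsilon^2$. □

**REMARK 5.1.** For fixed $\tau$, $d$ and $\Xi$, the total cost is polynomial in $n$, $1/p$ and the absolute values of the logarithms of $\varepsilon,c,Y,D$. If $h$ is affine and $\psi_0$ is convex, the cost is $e^{C(1+\tau)}\Xi^{Cd}$ times a polynomial of absolute degree in these quantities and $d$. The theorem is conditional on $\mathcal D$. It does not estimate how large $c$ must be for $\mathcal D$ to occur.

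## 6. Lower bounds and the sharp Lagrangian

We first show that the degree in Theorem 4.4(a) must grow linearly with $\tau$. In particular, the bound in (b) does not extend to nonconvex coupling. The proof hides a bump, in the manner of [22].

**PROPOSITION 6.1.** *For all integers $m,k\ge1$ there is a family of problems* (2.1), *with $n=mk$ and $\tau=27m$, with the following property. Any algorithm, possibly randomized, which finds a $\frac12$-optimal point with probability at least $\frac12$ on each member needs at least*
$$\tfrac25\Big(\frac{k^{1/4}}{5\sqrt m}\Big)^m-1$$
*evaluations of $(G,\nabla G)$. For fixed $m$, this is of order $n^{\tau/108}$.*

*Proof.* Let $\psi_i(t)=t^2/2$ on $X_i=[-3,3]$, and let $\xi_i$ be uniform on $[-1,1]$. Split the coordinates into $m$ groups of size $k$. Let $z_j$ and $\bar\xi_j$ be the averages of $x$ and $\xi$ over group $j$.

Put $\rho:=5\sqrt m\,k^{-1/4}$. Let $o$ range over a grid of mesh $2\rho$ in $[-1,1]^m$ with at least $\rho^{-m}$ points. Define
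$$G(x):=-\tfrac k2\|z\|^2-\Pi_o(z),\qquad \Pi_o(z):=k\rho^2\big(1-\|z-o\|^2/\rho^2\big)_+^2 .$$
As a function of $z$, $G$ has a $9k$-Lipschitz gradient. So (H₂) holds with $Bx=3\sqrt k\,z$, and $\tau=27m$.

Write $j(i)$ for the group of $i$. Up to a term that depends only on $\xi$,
$$F(x)=\tfrac12\sum_i\big(x_i-z_{j(i)}+\xi_i-\bar\xi_{j(i)}\big)^2+k\sum_j\bar\xi_jz_j-\Pi_o(z).$$
The expectation of $k\sum_j|\bar\xi_j|$ is at most $m\sqrt{k/3}$. So this sum is at most $6m\sqrt k$ with probability at least $9/10$.

On that event, the displayed expression is at least $-18m\sqrt k$ wherever $\|z-o\|\ge\rho$. At the point $x_i=o_{j(i)}-\xi_i+\bar\xi_{j(i)}$ it is at most $6m\sqrt k-k\rho^2=-19m\sqrt k$. Hence every $\frac12$-optimal point satisfies $\|z-o\|<\rho$.

These open balls are disjoint for different $o$, and outside its ball the bump does not affect the oracle. Take $o$ uniformly at random and compare the run with the run for no bump. An algorithm making $N$ evaluations then succeeds with probability at most $1/10+(N+1)\rho^m$, and the bound follows. □

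The randomized Gap-ETH [11, 20] asserts that there are $\epsilon_0,\gamma>0$ with the following property. For 3-CNF formulas with $N$ variables and $O(N)$ clauses, no randomized algorithm running in time $O(2^{\gamma N})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.

**PROPOSITION 6.2.** *Under randomized Gap-ETH, no algorithm in the Turing model solves* (2.1) *with convex quadratic $G$, $r=1$ and $p=1/3$ in time $e^{o(\tau)}n^{O(1)}$.*

*Proof.* Take a formula with $M=O(N)$ clauses in which every variable occurs, so that $N\le3M$. Use a coordinate in $\{0,1\}$ for each variable and a coordinate $s_j\in\{1,2,3\}$ for each clause. Let the $\psi_i$ be the indicator functions of these sets. Put
$$G:=\sum_j(l_{j1}+l_{j2}+l_{j3}-s_j)^2,$$
where the literals $l_{j1},l_{j2},l_{j3}$ are written as $x_i$ or $1-x_i$. On $K$, the value of $G$ is at least the number of violated clauses. If the formula is satisfiable, $\min_KG=0$.

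Let $\xi_i$ be uniform on $[-\epsilon_0/24,\epsilon_0/24]$, with digits sampled on demand. Then $\tau=O(N)$ and $|\langle\xi,x\rangle|\le\epsilon_0M/4$ on $K$. For a satisfiable formula and large $M$, a $1$-optimal point has $G\le\epsilon_0M/2+1<\epsilon_0M$. In the other case, every point of $K$ has $G\ge\epsilon_0M$. The assumed algorithm would distinguish the two cases in time $2^{o(N)}$. □

We close with a comparison to the setting of [5]. Its condition $(A_0)$, namely $\sigma(z)\ge\|z\|$, covers the sharp Lagrangian and guarantees monotone dual values. Monotonicity can fail for the quadratic augmenting function [5, Proposition 3.15 and Remark 3.3]. The next result shows that $(A_0)$ has a price in the subproblems, however small the penalty parameter is.

**PROPOSITION 6.3.** *Let $\sigma(0)=0$ and $\sigma(z)\ge|z|$ on $\mathbb R$. Let $c\in(0,1]$, and let $\xi$ be uniform on $[-1,1]^2$. Consider the functions*
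$$\Phi(x):=\psi_1(x_1)+\psi_2(x_2)+\langle\xi,x\rangle+c\,\sigma(x_1-x_2),$$
*where $\psi_1,\psi_2$ satisfy* (H₁) *with $X_i=[-2,2]$. Let $r=c^2/(32N^2)$ for a positive integer $N$. Any algorithm which finds an $r$-optimal point of each such $\Phi$ with failure probability less than $c/2$ needs at least $c/(34\sqrt r)-1$ oracle calls.*

*Proof.* Put $\gamma:=c/(4N^2)$. For $j\in\{0,\dots,N-1\}$, define
$$K_1:=2\gamma\mathbb Z\cap[-2,2],\qquad K_2:=\big(\gamma(2\mathbb Z+1)\cup2\gamma(j+N\mathbb Z)\big)\cap[-2,2].$$
Let $\psi_i(t)=t^2/2$ on $K_i$ and $\psi_i=+\infty$ elsewhere. With $z=x_1-x_2$ and $t_*=-(\xi_1+\xi_2)/2$,
$$\Phi(x)+t_*^2=\Big(\frac{x_1+x_2}2-t_*\Big)^2+\frac{z^2}4+\frac{(\xi_1-\xi_2)z}2+c\,\sigma(z).$$

Suppose that $|\xi_1-\xi_2|\le c$, which has probability at least $3c/4$. If $z\ne0$, then $|z|\ge\gamma$ and the right side is at least $c\gamma/2$. Some point of $K_1\cap K_2$ lies within $\gamma N$ of $t_*$, and it gives a value at most $\gamma^2N^2=c\gamma/4$. Since $r=c\gamma/8$, every $r$-optimal point has $x_1=x_2\in2\gamma(j+N\mathbb Z)$. Such a point determines $j$.

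A query $(\zeta,J)$ to $\psi_2$ returns the point of $K_2\cap J$ nearest to $-\zeta$, with ties broken to the left. The answer differs from the answer for the odd multiples of $\gamma$ alone only if it is an even multiple. In that case it lies within distance $\gamma$ of the projection of $-\zeta$ onto $J\cap[-2,2]$, since otherwise a neighboring odd multiple would be closer. So each query tests at most two values of $j$.

For uniformly random $j$, an algorithm making $k$ queries therefore identifies $j$ with probability at most $(2k+1)/N$. If $2k+1\le N/3$, it fails with probability at least $\frac{3c}4\cdot\frac23=\frac c2$ for some $j$. Hence
$$k>N/6-1/2\ge c/(34\sqrt r)-1 .$$
□

With $\sigma(z)=z^2$, the same instances are solved by LLag in a number of operations polynomial in $\log(1/r)$ and $1/p$, by Theorem 4.4(b).
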